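# When the Tail Eats the Head: Model Collapse as a Sudden Overload of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling-law theories of model collapse describe synthetic data as real data with a missing tail. An associative memory does not omit the tail: it answers rare prompts with guesses. We ask what happens when such a memory is trained on the answers of its predecessor. We prove that, even far below capacity, the loop follows the clean scaling law for a diverging number of generations, and that within two more its test error tends to one. The guesses, which concern a vanishing share of the test distribution, concentrate on a few labels and drown out everything else that is stored. We determine the collapse time with its sharp constant. No fixed proportion of real data prevents this collapse, and neither does accumulating data. Cutting the tail does.

## 1. Introduction

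Language models are increasingly trained on answers written by earlier models. Most of these answers are right, and the wrong ones tend to concern rare facts. It is tempting to conclude that the damage is confined to rare facts too.

**Scaling Laws.** Suppose prompts follow a Zipf law $p_i\propto i^{-\beta}$ with $\beta>1$. A learner that memorizes $T$ examples has test error of order $T^{-(1-1/\beta)}$ (Hutter, 2021). Cabannes et al. (2024) extended this law to outer-product associative memories of dimension $d$, a simple model of a transformer layer.

**Model Collapse.** Training on generated data degrades models (Shumailov et al., 2024). Dohmatob et al. (2024) describe the degradation as a change of scaling laws. For associative memories they give a triplet law in $T$, $d$ and the rank $k$ at which the generator cuts the tail. In their picture, error builds up gradually over generations, and any positive proportion of real data eventually restores scaling.

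In the triplet law, however, the memory is only a consumer of data, and every synthetic label is correct. In the arithmetic experiments of the same paper, the generator labels fresh inputs whether or not it knows the answer. This suggests a question.

> *What becomes of the scaling law when the associative memory itself writes the synthetic labels?*

**Summary of Main Contributions.** Consider a memory with $m$ labels, where $m$ is a power of $d$. Training on $T$ examples stores about $K=T^{1/\beta}$ facts, and the memory can hold about $md$ of them. We study the range $d\ll K\ll md$.

***(1) Sudden Collapse.*** The clean scaling law holds, up to a logarithm, for
$$(1+o(1))\,\frac{\log (K/m)}{2\log\log d}$$
generations. Two generations later, the error tends to one (Theorem 2.1). This holds for every fixed proportion $\pi<1$ of real data.

***(2) The Limits of Mixing and Accumulation.*** The share of synthetic data that can be tolerated is of exact order $1/\log d$ (Theorem 3.1). Keeping all past data postpones total collapse only to a time of order $\log d$, whose constant we compute (Theorem 3.2).

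***(3) Sustainable Capacity.*** One memory can hold about $md$ facts, but a lineage of memories can sustain only about $d$. A generator that abstains on unknown prompts recovers the full capacity (Theorem 4.1 and Corollary 4.2).

**Related Work.** Cabannes et al. (2024, Theorem 1) showed that the error of a single memory is governed by its most heavily loaded label. Our analysis starts from that observation. Nichani et al. (2025) showed that storage capacity grows with the number of parameters.

Retraining is known to be stable in several settings, either with enough real data (Bertrand et al., 2024) or with accumulation (Gerstgrasser et al., 2024; Dey and Donoho, 2024; Barzilai and Shamir, 2025). Two negative results are closest to ours. Dohmatob et al. (2025) show in regression that a small synthetic share leaves an error plateau, whose height depends on the amount and quality of the synthetic data. Barzilai and Shamir (2025) construct special families of densities for which maximum likelihood collapses despite accumulation. We obtain *maximal* error for a standard learner whose training labels are asymptotically all correct, and we locate the collapse time sharply.

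Self-reinforcing label bias is a familiar theme (Taori and Hashimoto, 2023; Ding, 2026), and our mechanism is a relative of monopoly in urns with feedback (Drinea et al., 2002). Zhang (2026) reports experiments on silent collapse. A recent preprint (arXiv:2612.46963) studies how errors propagate in rewritable memories after a misread. In our setting, the imbalance builds up before any stored fact is misread.

## 2. A Self-Labelling Associative Memory

Tokens $i\ge1$ have probabilities $p_i\propto i^{-\beta}$. Their true labels $f_\star(i)$ are independent and uniform on $[m]$. Generation $n$ stores a set $S_n$ of tokens with labels $y_n(i)$, and predicts
$$f_n(i)=\arg\max_{y\in[m]}e_i^\top M_nu_y,\qquad M_n=\sum_{j\in S_n}e_ju_{y_n(j)}^\top .\tag{1}$$
Ties go to the smallest label. This is the equal-weight ("Adam-like") rule in Section 5 of Dohmatob et al. (2024). We take the $u_y\in\mathbb R^d$ orthonormal. The $e_i\sim N(0,I_d/d)$ are independent and are redrawn in every generation. The test error is $E_n=\sum_ip_i\,1[f_n(i)\ne f_\star(i)]$.

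**The Mixing Loop.** Each generation draws $\mathrm{Poisson}(T)$ fresh prompts from $p$, and $S_n$ is the set of tokens drawn. Generation 0 receives true labels. In generation $n\ge1$, each prompt is independently labelled by $f_\star$ with probability $\pi$, and by $f_{n-1}$ otherwise. We resolve conflicts in the learner's favour: a token with at least one real occurrence is stored with its true label.

We let $d\to\infty$ with
$$m=\lceil d^\mu\rceil,\quad 0<\mu\le1,\qquad K:=T^{1/\beta}=d^\kappa .$$
"With high probability" (whp) means with probability tending to one. Generation $n$ *obeys the clean law* if
$$E_n\lesssim (T/\log T)^{-(1-1/\beta)}.\tag{2}$$
Let $\tau$ be the first generation that misreads a stored fact, meaning that $f_\tau(i)\ne y_\tau(i)$ for some $i\in S_\tau$.

### 2.1 What Causes Sudden Collapse?

This subsection is informal. Let $N_y$ be the *load* of label $y$, the number of tokens stored with it. On an unseen token, the score of $y$ is noise with variance proportional to $N_y$. The memory therefore guesses $y$ with probability
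$$\Psi_y(N):=\mathbb P\Big(y=\arg\max_z\sqrt{N_z}\,Z_z\Big),\qquad Z_1,\dots,Z_m\ \text{iid } N(0,1).\tag{3}$$

**Guesses Are Rare but Take Up Space.** Guessed labels affect a vanishing share of the test distribution. Under a Zipf law, they nevertheless make up a constant share of the *distinct* tokens, and hence of the memory.

**Maxima Amplify Imbalance.** The largest of $m$ Gaussians is very sensitive to their variances. A small relative excess $v$ in load produces a relative excess of about $v\log m$ in guesses. Sampling fluctuations of size $\sqrt{m/K}$ thus grow by a factor of order $\log m$ per generation. Eventually some loads far exceed $d$, and their noise overwhelms the signal of every stored token.

### 2.2 Collapse Over Multiple Generations

All proofs are in the appendices.

**Theorem 2.1 (Sudden Collapse).** *Fix $1<\kappa<1+\mu$ and $\pi\in[0,1)$, and set*
$$n_\star=\frac{\kappa-\mu}{2}\cdot\frac{\log d}{\log\log d}.$$

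*(A) **Incubation.** $\tau/n_\star\to1$ in probability, and whp every generation $n<\tau$ obeys the clean law.*

*(B) **Total Collapse.** $E_{\tau+1}\to1$ in probability. For each fixed $\eta>0$, also $E_n\to1$ in probability, uniformly in $(1+\eta)n_\star\le n\le d$.*

Thus generation $\tau-1$ recalls every stored fact, while generation $\tau+1$ fails even on the most frequent token. For $\pi>0$, this token is stored with its true label in every generation.

## 3. Can Real Data Mitigate the Collapse?

### 3.1 Data Mixing

By Theorem 2.1, a safe synthetic share must vanish as the model grows. We identify the rate.

**Theorem 3.1 (Tolerable Synthetic Share).** *Fix $1<\kappa<1+\mu$, and let $\pi=\pi(d)\ge1/2$. There are constants $c_1,c_2>0$ such that the following hold.*

*(A) If $1-\pi\le c_1/\log d$, then whp every generation $n\le d$ obeys the clean law.*

*(B) If $1-\pi\ge c_2/\log d$, then $\mathbb E\,E_n\ge\frac12-o(1)$, uniformly in $\log d\le n\le d$.*

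### 3.2 Data Accumulation

In the *accumulation loop*, generation 0 is as before. Each later generation adds $\mathrm{Poisson}(T)$ prompts labelled by its predecessor. The set $S_n$ contains all tokens seen so far, and each token keeps the first label it received. Real data are therefore never discarded or overwritten.

**Theorem 3.2 (Collapse Despite Accumulation).** *Fix $1<\kappa<1+\mu$. Let $\zeta>0$ solve*
$$(1+\zeta)\log(1+\zeta)-\zeta\log\zeta=\frac{\beta(\kappa-\mu)}{2\mu},$$
*and set $n_\dagger=(\zeta/\beta)\log m$. In the accumulation loop the following hold.*

*(A) **Incubation.** $\tau/n_\dagger\to1$ in probability, and whp every generation $n<\tau$ obeys the clean law.*

*(B) **Total Collapse.** For each fixed $\eta>0$, $E_n\to1$ in probability, uniformly in $n\ge(1+\eta)n_\dagger$.*

## 4. Sustainable Capacity and Tail Cutting

An *abstaining* memory returns $\perp$ when all its scores in (1) are below $1/2$. Prompts answered by $\perp$ are discarded.

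**Theorem 4.1 (Two Safe Regimes).** *In the mixing loop with any $\pi\in[0,1]$, whp every generation $n\le d$ obeys the clean law, provided that either (A) $0<\kappa<1$, or (B) $0<\kappa<1+\mu$ and the memories abstain.*

Abstention produces the tail-cut data studied by Dohmatob et al. (2024). For this learner, losing the tail protects the head.

**Corollary 4.2 (Sustainable Capacity).** *Fix $\pi<1$ and $\kappa\notin\{1,1+\mu\}$, and consider the mixing loop without abstention. Then $E_0\to0$ in probability if and only if $\kappa<1+\mu$. For $\log d\le n\le d$, $E_n\to0$ in probability if and only if $\kappa<1$.*

The right side of (2) equals $d^{-\kappa(\beta-1)+o(1)}$. Closing the loop therefore lowers the attainable exponent in $d$ from $(1+\mu)(\beta-1)$ to $\beta-1$. For $m=d$, the sustainable capacity is the square root of the ordinary one, up to factors $d^{o(1)}$.

## 5. Conclusion

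Errors that are negligible under the test distribution can still fill a constant share of a memory. Once they are fed back, a long record of good test performance is no evidence of stability, and neither mixing nor accumulation is a sufficient safeguard.

Our results are asymptotic, and we report no experiments. They concern the rule (1) with orthonormal outputs and fresh embeddings. Whether memories trained to convergence by gradient descent behave in the same way remains open.

## Appendix A. Preliminary Estimates

Unless stated otherwise, $1<\kappa<1+\mu$ and $d$ is large. Put
$$\ell=\log d,\quad \rho=1-\pi,\quad \varepsilon=\sqrt{m\ell/K},\quad \gamma=\frac{\kappa-1}{2\mu}<\frac12,\quad L=\lceil m^\gamma\rceil,\quad \Gamma=\frac{600}{\gamma\mu}.$$
Both $\varepsilon$ and $K/(md)$ are at most a negative power of $d$.

Throughout, $J\ge1$ is a fixed integer and $\|\cdot\|$ is the sup norm. We write $x_{(k)}$ for the $k$th largest coordinate of $x$, and say that the corresponding label has *rank* $k$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

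Let $N_n$ be the load vector of generation $n$, and set
$$x_n=mN_n/|S_n|,\qquad v_n=x_n-1,\qquad h_n=m\Psi(N_n),\qquad \theta_n=x_{n,(J)}-x_{n,(L)}.$$
Let $\mathcal F_n$ be generated by $f_\star$, all prompts with their real or synthetic marks, and the embeddings of the generations before $n$. Then $N_n$ is $\mathcal F_n$-measurable.

Each whp statement below holds simultaneously for all $n\le d$ in the mixing loop, and for all $n\le\ell^2$ in the accumulation loop. We work on the intersection of these events.

### A.1 Prompts and Origins

In the mixing loop, let $U_n\subset S_n$ be the set of tokens with only synthetic occurrences, so that $U_0=\emptyset$. Prompt counts are independent across tokens and generations, and
$$\mathbb P(i\in S_n)=1-e^{-Tp_i},\qquad \mathbb P(i\in U_n)=e^{-\pi Tp_i}(1-e^{-\rho Tp_i})\quad(n\ge1).$$
Summing over $i$ and applying Chernoff bounds, whp
$$|S_n|\asymp K,\qquad |U_n|\lesssim\rho K+\ell,\qquad |U_{n+1}\setminus S_n|\gtrsim\rho K\ \text{ if }\rho\ge1/\ell.\tag{4}$$
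The last bound uses only the tokens $K\le i\le2K$.

In the accumulation loop, comparison with an integral gives $\mathbb E|S_n|=C_\beta(n+1)^{1/\beta}K+O(1)$. The deviations are whp $O(K^{2/3})$, so
$$a_n:=\frac{|S_n\setminus S_{n-1}|}{|S_n|}=(1+o(1))\Big(1-\big(\tfrac n{n+1}\big)^{1/\beta}\Big).\tag{5}$$

Assign to each $i\in S_n$ an *origin* in $\{\star,0,\dots,n-1\}$. In the mixing loop:

- the origin is $\star$ if $i\notin U_n$;
- it is $n-1$ if $i\in U_n\setminus S_{n-1}$;
- otherwise it is inherited from generation $n-1$.

In the accumulation loop, the origin is $\star$ on $S_0$ and $t$ on $S_{t+1}\setminus S_t$.

Let $A_{n,t}$ be the set of tokens of $S_n$ with origin $t$, and let $a_{n,t}=|A_{n,t}|/|S_n|$. These sets are determined by the prompts and have size $O(K)$. For $t\neq\star$, the set $A_{n,t}$ is disjoint from $S_t$. By induction,
$$y_n(i)=f_t(i)\quad\text{for } i\in A_{n,t}\tag{6}$$
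whenever $n\le\tau$. For $t=n-1$, and in the accumulation loop, (6) holds for all $n$.

Whp, every token with $Tp_i\ge10\ell$ is prompted in every generation and so has origin $\star$. The other tokens have total mass $O((\ell/T)^{1-1/\beta})$. Hence **every generation $n<\tau$ obeys the clean law.**

### A.2 Scores

Fix a token $i$ and let $\iota_y=1[i\in S_n,\ y_n(i)=y]$. Condition on $\mathcal F_n$ and $e_i$. After multiplication by $\sqrt d/|e_i|$, the scores in (1) are
$$\sqrt{N_{n,y}-\iota_y}\;Z_y+\iota_y\sqrt d\,|e_i|,\qquad Z_y\ \text{iid } N(0,1).\tag{7}$$
We call the two terms the noise and the signal. By a union bound, whp every $i\in S_n\cup S_{n+1}$ satisfies
$$3/4\le|e_i|^2\le4,\qquad \max_y|Z_y|\le6\sqrt\ell .\tag{8}$$
So generation $n$ misreads nothing if all its loads are at most $d/\ell^2$. In particular, **it misreads nothing if $x_n$ is bounded by a constant.**

### A.3 Counting Guesses

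The guesses of one memory share the matrix $M_t$ and are therefore dependent. The next lemma shows that this dependence is negligible.

**Lemma A.1.** *Put $h_{\star,y}=1$. Whp, for every set $A=A_{n,t}$ and every $y$,*
$$m\,\#\{i\in A:f_t(i)=y\}=|A|\,h_{t,y}+O\big(\varepsilon K(1+h_{t,y})\big).$$
*In the mixing loop, the same holds for $A=S_n$ and $t=\star$.*

*Proof.* For $t=\star$, this is Bernstein's inequality. Otherwise, condition on $\mathcal F_t$ and write $\Psi=\Psi_y(N_t)$.

We have $M_tu_z=\sqrt{N_{t,z}/d}\,W_z$, where the $W_z$ are the columns of a standard Gaussian $d\times m$ matrix $W$. Given $W$, the unseen tokens receive the label $y$ independently, each with probability
$$H=\int 1_{\mathcal A}(W^\top\omega)\,d\omega .$$
Here $\omega$ is uniform on the unit sphere, and $\mathcal A\subset\mathbb R^m$ is the event in (3), which has Gaussian measure $\Psi$.

Expand $1_{\mathcal A}=\sum_kP_k$ by Hermite degree, and let $H_k=\int P_k(W^\top\omega)\,d\omega$. The $H_k$ are orthogonal, and $H_0=\Psi$. For an independent copy $\omega'$ of $\omega$,
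$$\mathbb EH_k^2=\|P_k\|_2^2\;\mathbb E\langle\omega,\omega'\rangle^k .$$
The last factor is $0$ for $k=1$, at most $1/d$ for $k\ge2$, and $O(d^{-15})$ uniformly for $k\ge30$. By Chebyshev's inequality, $|\sum_{k\ge30}H_k|\le d^{-2}$ except with probability $O(d^{-11})$.

For $2\le k<30$ we use Gaussian hypercontractivity: a polynomial $X$ of degree $k$ in Gaussian variables satisfies $\|X\|_q\le(q-1)^{k/2}\|X\|_2$ for $q\ge2$. As in the proof of the level-$k$ inequalities (O'Donnell, 2014), Hölder's inequality gives
$$\|P_k\|_2^2=\mathbb E[1_{\mathcal A}P_k]\le\Psi^{1-1/\ell}\,\ell^{15}\|P_k\|_2 .$$
Since $m\le d$, we have $\Psi^{1-1/\ell}\le e(\Psi+1/m)$. A second use of hypercontractivity yields
$$\|H_k\|_\ell\le e\,\ell^{30}d^{-1/2}(\Psi+1/m).$$
By Markov's inequality, $|H_k|\le e^{11}\|H_k\|_\ell$ except with probability $d^{-11}$.

Since $\kappa-\mu<1$, we conclude that $|H-\Psi|\le\varepsilon(\Psi+1/m)$. Given $W$, Bernstein's inequality puts the count within
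$$O(\sqrt{KH\ell}+\ell)=O\big(\varepsilon K(H+1/m)\big)$$
of $|A|H$, except with probability $d^{-10}$. A union bound over $(n,t,y)$ completes the proof. ∎

Combining the lemma with (6), we obtain for $n\le\tau$
$$x_{n,y}=a_{n,\star}+O(\varepsilon)+\sum_{0\le t<n}\Big(a_{n,t}h_{t,y}+O\big(\varepsilon(1+h_{t,y})\big)\Big).\tag{9}$$
Empty sets $A_{n,t}$ contribute no error term.

### A.4 The Map $\Psi$

The map $\Psi$ is invariant under rescaling of its argument. For $x\in[0,\infty)^m$, let $F$ be the distribution function of $\max_z\sqrt{x_z}Z_z$, and let $\chi=\varphi/\Phi$. For $x_y>0$ and $I\subset(0,\infty)$,
$$\mathbb P(y\text{ wins with a score in }I)=\int_IF(\xi)\,x_y^{-1/2}\chi(\xi/\sqrt{x_y})\,d\xi.\tag{10}$$
In particular, $y$ wins with a positive score with probability
$$\psi_y=\int_0^\infty F(z\sqrt{x_y})\,\chi(z)\,dz\le\Psi_y .$$
This formula shows that **$\psi_y\ge\psi_z$ whenever $x_y\ge x_z$.**

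**Lemma A.2.** *Let $h=m\Psi(x)$.*

*(a) Fix $B\ge2$. Suppose that $\min_yx_y\ge1/B$ and $x_{(J)}\le B$, and let $\theta=x_{(J)}-x_{(L)}$. There is $c=c(B,J)>0$ such that, for $y$ of rank at most $J$ and $z$ of rank at least $L$,*
$$h_z\le e^{-c\theta\ell}h_y+d^{-10},\qquad h_y\ge c\min(e^{c\theta\ell},\sqrt m).$$

*(b) If $\|x-1\|\le1/2$, then $|\log h_y|\le C\ell\|x-1\|+1$ for all $y$.*

*(c) If $x=1+v$ with $\sum_yv_y=0$ and $\|v\|\le1/\ell$, then*
$$h=1+\lambda v+O(\ell^2\|v\|^2+d^{-10}),$$
*where the scalar $\lambda=\lambda(x)$ equals $(1+o(1))\log m$, uniformly in $x$.*

*Proof.* Take $I=[\sqrt{(\log m)/B},\sqrt{22B\ell}]$. For $s\in[1/B,B]$, let $g(s)$ be the integral (10) with $x_y$ replaced by $s$ and with $F$ held fixed.

All scores lie below $I$ with probability at most $\Phi(\sqrt{\log m})^m\le e^{-m^{1/3}}$. A label with $x_z\le B$ scores above $I$ with probability at most $d^{-11}/2$. For such a label,
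$$0\le\Psi_z-g(x_z)\le d^{-11}.$$

Write $w=\xi/\sqrt s$, so that $w^2\asymp\ell$ on $I$. As a function of $\log s$, the logarithm of the integrand has first derivative
$$\tfrac12\big(w^2+w\chi(w)-1\big)\asymp\ell$$
and second derivative $O(\ell)$. Differentiating under the integral gives
$$\frac{d\log g}{d\log s}\asymp\ell,\qquad \frac{d^2\log g}{(d\log s)^2}=O(\ell^2).\tag{11}$$

(a) By (11), $g(x_z)\le e^{-c\theta\ell}g(x_{(J)})$. By the monotonicity of $\psi$, we have $\Psi_y\ge g(x_{(J)})$. This proves the first inequality.

With probability at least $2^{-J}$, the first $J-1$ labels have negative scores and the $J$th has a positive one. A label of rank at least $J$ then wins. Therefore
$$2^{-J}-d^{-10}\le g(x_{(J)})\,(L+me^{-c\theta\ell}).$$
Since $L\le\sqrt m$, the second inequality follows.

(b) Take $B=2$. Then $\sum_yg(x_y)=1-O(d^{-10})$. By (11), the ratio of any two terms in this sum is at most $e^{C\ell\|x-1\|}$.

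(c) Let $\lambda=g'(1)/g(1)$. By (11), $g(x_y)\asymp g(1)$ and
$$g(x_y)=g(1)\big(1+\lambda v_y+O(\ell^2\|v\|^2)\big).$$
Summing over $y$ gives $mg(1)=1+O(\ell^2\|v\|^2+d^{-10})$, which proves the expansion.

The number $\lambda$ is the mean of $(\xi^2+\xi\chi(\xi)-1)/2$ under the density proportional to $F\chi$ on $I$. Since $\|v\|\le1/\ell$, formula (10) shows that this density is within constant factors of the density of the winning score on $I$. That score is $(1+o(1))\sqrt{2\log m}$ with probability $1-o(1)$, and $\xi^2=O(\ell)$ on $I$. Hence $\lambda=(1+o(1))\log m$. ∎

## Appendix B. The Stages of Collapse

Define the set of leading labels
$$\mathcal G_n=\{y:N_{n,y}\ge N_{n,(J)}/\Gamma\}.$$
Call generation $n$ *condensed* if $|\mathcal G_n|\le\ell^2m^\gamma$. This holds in particular when $x_{n,(J)}>\Gamma x_{n,(L)}$. Call it *overloaded* if $N_{n,(J)}\ge d\ell^6$.

### B.1 Incubation

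**Lemma B.1.** *Consider the accumulation loop, or the mixing loop with $\rho\ell$ above a sufficiently large constant. There is a constant $\delta>0$ such that whp there exist $n_1<\tau$ and $\alpha>\delta/\ell$ with*
$$\|v_{n_1}\|\le\min(C\alpha,1/2),\qquad \theta_{n_1}\ge c\alpha .$$

- *In the mixing loop, $n_1\le\ell/2$, and $\|h_t-1\|\le\min(1,C\alpha/\rho)$ for all $t<n_1$. If $\rho$ is fixed, then $n_1=(1+o(1))n_\star$.*
- *In the accumulation loop, $\alpha=O(1/\ell)$ and $n_1=(1+o(1))n_\dagger$.*

*Proof.* **Initial fluctuations.** Lemma A.1 gives $\|v_0\|\le C\varepsilon$. Given $S_0$, the loads are multinomial with mean $\nu=|S_0|/m$, which grows as a power of $d$. By Cramér's moderate deviation estimate, for fixed $s>0$,
$$\mathbb P\big(N_{0,y}\ge\nu+\sqrt{2s\nu\log m}\big)=m^{-s+o(1)}.$$
For $s=1-\gamma/2$, Markov's inequality shows that whp fewer than $L$ labels reach this level. For $s=1-\gamma/4$, whp at least $J$ do, by Chebyshev's inequality and the pairwise negative correlation of these events. Thus $\theta_0\ge4c_0\varepsilon$ for some constant $c_0>0$.

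**Growth.** Put $\lambda_t=\lambda(x_t)$, and define
$$\Lambda_0=1,\qquad \Lambda_n=\sum_{0\le t<n}a_{n,t}\lambda_t\Lambda_t .$$
Let $n_1$ be the first $n$ with $\Lambda_n\varepsilon>\delta/\ell$, and let $\alpha=\Lambda_{n_1}\varepsilon$. The induction below shows that Lemma A.2(c) applies for every $t<n_1$, so these quantities are well defined.

In the mixing loop, (4) gives $a_{n,n-1}\gtrsim\rho$ and $\sum_{0\le t<n}a_{n,t}\lesssim\rho$. By induction, $\Lambda_n/\Lambda_{n-1}\asymp\rho\ell$, and we may assume that this ratio exceeds $e^2$. Since $\log(1/\varepsilon)\sim(\kappa-\mu)\ell/2$, the claims about $n_1$ follow.

In the accumulation loop, $\Lambda_1\asymp\ell$ and
$$\Lambda_n=(1-a_n+a_n\lambda_{n-1})\Lambda_{n-1}\qquad(n\ge2).$$
For $n=(s/\beta)\log m$ with $s$ bounded, (5) and a Riemann sum give
$$\log\Lambda_n=\frac{\log m}\beta\Big(\int_0^s\log(1+1/r)\,dr+o(1)\Big).$$
The integral equals $(1+s)\log(1+s)-s\log s$, so $n_1\sim n_\dagger$. The ratios $\Lambda_n/\Lambda_{n-1}$ are at least $1+c$ for $n\le n_1$. The last of them is $O(1)$, so $\alpha=O(1/\ell)$.

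**The initial profile is preserved.** Let $r_n=\|v_n-\Lambda_nv_0\|/(\Lambda_n\varepsilon)$. We show that $r_n\le c_0$ for all $n\le n_1$.

Suppose this holds for all $t<n$. If $\delta$ is small, then $\|v_t\|\le C\Lambda_t\varepsilon\le1/\ell$ for these $t$, and so $n\le\tau$. By (9) and Lemma A.2(c),
$$v_n=\sum_{0\le t<n}a_{n,t}\big(\lambda_tv_t+O(\ell^2\Lambda_t^2\varepsilon^2)\big)+O\big((n+1)\varepsilon\big).$$
Subtracting $\Lambda_nv_0$ and dividing by $\Lambda_n\varepsilon$, we get
$$r_n\le\max_{t<n}r_t+C\ell\varepsilon\Lambda_{n-1}+C(n+1)/\Lambda_n .$$
The $\Lambda_t$ grow at least geometrically, so summing these increments gives $r_n\le C'\delta+C'/\Lambda_1$. This is at most $c_0$ when $\delta$ is small and $\Lambda_1$ is large, which closes the induction.

At time $n_1$ we obtain $\|v_{n_1}\|\le C\alpha$ and $\theta_{n_1}\ge2c_0\alpha$. Since $\alpha\le C\delta$, a small $\delta$ also ensures $\|v_{n_1}\|\le1/2$, and hence $n_1<\tau$.

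Finally, for $t<n_1$ we have $\|h_t-1\|\le C\ell\varepsilon\Lambda_{n_1-1}$. In the mixing loop this is at most $C\min(\delta,\alpha/\rho)$. ∎

### B.2 Condensation

**Lemma B.2.** *The following hold whp.*

*(a) In the mixing loop with $\rho$ bounded below, some generation $n_2\le\min(\tau,n_1+2)$ is condensed.*

*(b) In the mixing loop with $J=1$ and $\rho\ge c_2/\ell$, for $c_2$ large enough, some generation $n_2\le n_1+O(\log\ell)$ is condensed.*

*(c) In the accumulation loop, some generation $n_2\le n_1+O(\log\ell)$ is condensed.*

*Proof.* In the mixing loop, let $b_n$ be the part of $x_n$ contributed by tokens whose origin is not $\star$. For $n\le\tau$, we have $x_n=a_{n,\star}+b_n+O(\varepsilon)$. For $n<\tau$, Lemma A.1 and the inclusions $A_{n+1,t}\subset A_{n,t}$ for $0\le t<n$ give
$$c\rho h_{n,y}-C\varepsilon\le b_{n+1,y}\le C(\rho h_{n,y}+b_{n,y}+\varepsilon).\tag{12}$$
Call generation $n$ *$Q$-separated* if $b_{n,(J)}\ge Q(\rho+b_{n,(L)})$.

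**One step.** Suppose that $n<\tau$, that $x_n\in[1/B,B]^m$, and that $b_{n,(L)}\le D\rho$ with $D\ge1$. Let $Q_0=\min(e^{c\theta_n\ell},\sqrt m)$, and let $\underline h$ be the smallest value of $h_{n,y}$ over the labels of rank at most $J$. Lemma A.2(a) gives $\underline h\ge cQ_0$.

By (12), these $J$ labels have $b_{n+1,y}\ge c\rho\underline h$. The labels $z$ of rank at least $L$ have
$$\rho+b_{n+1,z}\le C\rho(\underline h/Q_0+D)\le C'\rho D\,\underline h/Q_0 .$$
So, with constants depending on $B$ and $J$,
$$\text{generation }n+1\text{ is }(cQ_0/D)\text{-separated, and}\quad b_{n+1,(J)}\ge c\rho Q_0.\tag{13}$$

**Leaving the linear regime.** Fix $Q$. We claim that, if $\rho\ell$ is large enough, some generation $n\le\min(\tau,n_1+2)$ is $Q$-separated.

At time $n_1$, Lemma B.1 lets us use (13) with $B=2$ and $D=O(1)$. This proves the claim when $\alpha\ell\ge R$, for a suitable constant $R=R(Q,J)$.

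Otherwise $\delta<\alpha\ell<R$, and Lemma A.2(b) gives $|\log h_{n_1,y}|\le CR+1$. By (9) and Lemma B.1,
$$x_{n_1+1}=1+a\,(h_{n_1}-1)+O(R/\ell),\qquad a=a_{n_1+1,n_1}\asymp\rho,\quad a\le1 .$$
Hence $x_{n_1+1}\in[1/B,B]^m$ and $b_{n_1+1}\le D\rho$, where $B$ and $D$ depend only on $R$. In particular, $n_1+1<\tau$.

Since $\theta_{n_1}\ell\ge c\delta$, Lemma A.2(a) gives $h_{n_1,y}-h_{n_1,z}\ge c$ whenever $y$ has rank at most $J$ and $z$ has rank at least $L$. Therefore
$$\theta_{n_1+1}\,\ell\ge c\rho\ell-CR .$$
For $\rho\ell$ large, (13) at time $n_1+1$ proves the claim.

**Part (a).** Suppose $\rho\ge\rho_0$, and take $Q=2\Gamma/\rho_0$. Then $b_{(J)}\ge2\Gamma(1+b_{(L)})$, which implies $x_{(J)}>\Gamma x_{(L)}$.

**Part (b).** By part (a), we may assume that $\rho$ is so small that $a_{n,\star}\ge3/4$ for all $n$. Let $n\le\tau$ be a $4\Gamma$-separated generation.

If $b_{n,(1)}\ge4\Gamma$, then
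$$x_{n,(L)}\le1+o(1)+b_{n,(1)}/(4\Gamma)<x_{n,(1)}/\Gamma,$$
and generation $n$ is condensed.

Otherwise $x_n\in[1/2,4\Gamma+2]^m$, so $n<\tau$. Put $q=\ell\,b_{n,(1)}$, which lies in $[c_2,4\Gamma\ell]$. Then $\theta_n\ell\ge q/2$ and $b_{n,(L)}\le b_{n,(1)}\le q\rho$. Apply (13) with $D=q$. For $c_2$ large, generation $n+1$ is again $4\Gamma$-separated, and $b_{n+1,(1)}\ge2b_{n,(1)}$. Such doubling can occur only $O(\log\ell)$ times.

**Part (c).** For $n_1\le n\le n_1+\sqrt\ell$, let $X_n=mN_n/|S_{n_1}|$ and $\Theta_n=\ell\,(X_{n,(J)}-X_{n,(L)})$. The coordinates of $X_n$ never decrease. Initially $X_{n_1}=1+O(1/\ell)$ and $\Theta_{n_1}\ge c$. By (5) and Lemma A.1,
$$X_{n+1,y}-X_{n,y}=a'_nh_{n,y}+O\big(\varepsilon(1+h_{n,y})\big),\qquad a_n'\asymp1/\ell .$$

As long as $X_{n,(J)}\le4\Gamma$, Lemma A.2(a) applies to $X_n$. It shows that $X_{(J)}$ increases by at least $(c/\ell)\min(e^{c\Theta_n},\sqrt m)$. It also shows that $X_{(L)}$ increases by at most $e^{-c\Theta_n}+o(1)$ times the increase of $X_{(J)}$. Hence
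$$\Theta_{n+1}\ge\Theta_n+c\min(e^{c\Theta_n},\sqrt m)\ge(1+c')\Theta_n ,$$
where we used $\Theta_n\le4\Gamma\ell$. So $X_{(J)}$ exceeds $4\Gamma$ within $O(\log\ell)$ steps.

After a bounded number of these steps, $e^{-c\Theta_n}\le1/(8\Gamma)$. Until then $X_n=1+O(1/\ell)$, by Lemma A.2(b) and induction. From then on, $X_{(L)}$ gains at most a fraction $1/(4\Gamma)$ of what $X_{(J)}$ gains. When $X_{(J)}$ first exceeds $4\Gamma$, we therefore have
$$X_{(L)}\le2+X_{(J)}/(4\Gamma)<X_{(J)}/\Gamma.\qquad∎$$

### B.3 Condensation Is Not Undone

The next lemma does not assume that stored facts are recalled correctly.

**Lemma B.3.** *The following hold whp. In the mixing loop with $\rho\ge1/\ell$, if generation $n<d$ is condensed, then generation $n+1$ is condensed and overloaded. In the accumulation loop, if a generation $n=O(\ell)$ is condensed, then all later generations are overloaded.*

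*Proof.* Let $s=N_{n,(J)}$, which is positive because $\mathcal G_n\ne[m]$. Put
$$\xi=\sqrt{\gamma s\log m},\qquad \Sigma=\sum_{z\text{ of rank}\,\ge J}\mathbb P\big(\sqrt{N_{n,z}}\,Z>\xi\big).$$

**Case 1: $\Sigma\le1/2$.** The label of rank $J$ wins if its score exceeds $\xi$, the labels ahead of it have negative scores, and all other scores are at most $\xi$. By the monotonicity of $\psi$, each of the first $J$ labels therefore has
$$\Psi_y\ge2^{-J}\big(1-\Phi(\sqrt{\gamma\log m})\big)\ge m^{-\gamma}.$$

**Case 2: $\Sigma>1/2$.** The function $e^{w^2/2}(1-\Phi(w))$ is decreasing, so
$$1-\Phi(w/2)\ge e^{3w^2/8}(1-\Phi(w))\qquad(w\ge0).$$
Replacing $\xi$ by $\xi/2$ thus raises $\Sigma$ to at least $m^{3\gamma/8}/2$. Except with probability $\exp(1-m^{3\gamma/8}/2)$, some label of rank at least $J$ has noise above $\xi/2$, even if one given label is ignored.

When $\max_z|Z_z|\le6\sqrt\ell$, every label outside $\mathcal G_n$ has noise at most $6\sqrt{s\ell/\Gamma}\le\xi/4$. So with probability at least $2^{-J}$, a member of $\mathcal G_n$ of rank at least $J$ wins with a positive score. By monotonicity, each of the first $J$ labels has
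$$\Psi_y\ge2^{-J}/|\mathcal G_n| .$$

**Overload.** In both loops $|A_{n+1,n}|\gtrsim K/\ell$. In either case, Lemma A.1 gives
$$N_{n+1,(J)}\gtrsim Km^{-\gamma}\ell^{-3}\asymp d^{(\kappa+1)/2}\ell^{-3}\gg d\ell^6 .$$
Loads never decrease under accumulation, so this proves the second assertion.

**Persistence in the mixing loop.** In Case 1 we have $N_{n+1,(J)}\gtrsim Km^{-\gamma}/\ell$. Hence
$$|\mathcal G_{n+1}|\le\Gamma|S_{n+1}|/N_{n+1,(J)}\lesssim\ell m^\gamma .$$

In Case 2, apply the noise bounds above to all $i\in S_{n+1}$, using (7), (8) and a union bound. If $s>d$, the signal is at most $2\sqrt d<\xi/4$, so $f_n(i)\in\mathcal G_n$ for all these tokens. If $s\le d$, a label $z\notin\mathcal G_n$ can be returned only for the tokens stored with it, and there are at most $d$ of them.

In either situation, $z$ receives at most $d$ synthetic labels. By Lemma A.1, it receives $O(K/m)=o(d)$ real ones. Thus $N_{n+1,z}\le2d<N_{n+1,(J)}/\Gamma$, and so $\mathcal G_{n+1}\subset\mathcal G_n$. ∎

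### B.4 An Overloaded Memory Fails on the Head

**Lemma B.4.** *Let $\kappa>0$ be arbitrary, and let $\sigma$ be a deterministic time or $\tau+1$. In the mixing loop, assume that $\sigma\le d$ whp, and that $\pi$ is either zero or bounded below. If generation $\sigma$ is overloaded whp, then*
$$\mathbb E[1-E_\sigma]\le2^{-J}+o(1).$$

*Proof.* The event $\{\sigma=n\}$ belongs to $\mathcal F_n$. Condition on $\mathcal F_n$, with generation $n$ overloaded. We compare the scores (7) with the vector $(\sqrt{N_{n,z}}Z_z)_z$, whose winner has law $\Psi(N_n)$.

The two vectors agree for an unseen token. For a stored token they differ only at $y=y_n(i)$, and there by at most $3\sqrt d$ with probability $1-o(1)$. Let $V$ be the largest of the other scores. The winners can then differ only if
$$|\sqrt{N_{n,y}}\,Z_y-V|\le3\sqrt d .$$

If $N_{n,y}\ge d\ell^2$, this event has probability $O(1/\ell)$. Otherwise $y$ is not among the first $J$ labels. Up to an event of probability $o(1)$, the inequality then forces $V\le\sqrt d\,\ell^2$, which has probability at most $\Phi(1/\ell)^J$. Hence
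$$\mathbb P\big(f_n(i)=f_\star(i)\mid\mathcal F_n\big)\le\Psi_{f_\star(i)}(N_n)+2^{-J}+o(1).$$

It remains to bound the first term. Fix $k$. In the mixing loop, let $\Omega$ be the event that the tokens $1,\dots,k$ occur in every generation up to $d$, each with a real occurrence if $\pi>0$. In the accumulation loop, let $\Omega$ be the event that they lie in $S_0$. In both cases $\mathbb P(\Omega)\to1$.

The rule (1) ignores multiplicities. Given $\Omega$, the process (up to generation $d$ in the mixing loop) is therefore invariant in law under permutations of these $k$ tokens. Such permutations change neither the loads nor $\tau$. So the $k$ variables $\Psi_{f_\star(i)}(N_\sigma)$ have the same mean, up to $o(1)$.

Their sum is at most $1$ unless two of the tokens share a true label, which has probability at most $k^2/m$. Each mean is thus at most $1/k+o(1)$. We conclude that
$$\mathbb E[1-E_\sigma]\le\sum_{i>k}p_i+\frac1k+2^{-J}+o(1).$$
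Letting $k\to\infty$ completes the proof. ∎

## Appendix C. Proofs of the Main Results

**Proof of Theorem 2.1.** Fix $J$. By Lemmas B.1 and B.2(a), whp $\tau>n_1=(1+o(1))n_\star$, and some generation $n_2\le\min(\tau,n_1+2)$ is condensed. By Lemma B.3, every generation $n$ with $n_2<n\le d$ is overloaded.

Apply Lemma B.4 and let $J\to\infty$. This gives $E_n\to1$ along every sequence with $(1+\eta)n_\star\le n\le d$.

Generations before $\tau$ obey the clean law (Section A.1), so whp $\tau\le\lceil(1+\eta)n_\star\rceil$. This proves (A). Finally, whp $n_2<\tau+1\le d$, so Lemma B.4 also applies to $\sigma=\tau+1$. ∎

**Proof of Theorem 3.1.** Part (B) follows from Lemmas B.1, B.2(b), B.3 and B.4 with $J=1$.

For (A), each token lies in $U_n$ with probability at most $\rho Tp_ie^{-Tp_i/2}\le1/2$, independently over $n$. Also $\mathbb E|U_n|\lesssim K$. By a union bound, whp no token lies in $\lceil20\ell\rceil$ consecutive sets $U_n$ with $n\le d$. So (9) has only $O(\ell)$ error terms.

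By (4), $\sum_{0\le t<n}a_{n,t}\le Cc_1/\ell$. Suppose that $\|v_t\|\le1/\ell$ for all $t<n$. Then $n\le\tau$, and (9) with Lemma A.2(c) gives
$$\|v_n\|\le C'c_1\max_{t<n}\|v_t\|+C'\ell\varepsilon .$$
Choose $c_1\le1/(2C')$. By induction, $\|v_n\|\le2C'\ell\varepsilon\le1/\ell$ for all $n\le d$. Hence $\tau>d$. ∎

**Proof of Theorem 3.2.** By Lemma B.1, whp $\tau>n_1=(1+o(1))n_\dagger$. By Lemmas B.2(c) and B.3, all generations after $n_1+O(\log\ell)$ are overloaded. Lemma B.4 with $J\to\infty$ proves (B). Part (A) follows as in Theorem 2.1. ∎

**Proof of Theorem 4.1.** The estimates of Sections A.1 and A.2 that we use here hold for all $0<\kappa<2$.

In case (A), every load is at most $|S_n|\lesssim K\ll d/\ell^2$. Hence $\tau>d$.

In case (B), let $S_n$ denote the set of prompted tokens, of which a subset is stored. By a Chernoff bound, whp each true label occurs $O(K/m+\ell)$ times in each $S_n$. Suppose that generation $n$ stores only true labels. Its loads are then below $d/\ell^2$.

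By (7) and (8), for every $i\in S_n\cup S_{n+1}$ the noise in each score $e_i^\top M_nu_y$ is $o(1)$. The signal of a stored token is at least $3/4$. So the memory answers stored tokens correctly and abstains on the others, and generation $n+1$ again stores only true labels.

Tokens with $Tp_i\ge10\ell$ are prompted in every generation, so they are never lost. This gives (2). ∎

**Proof of Corollary 4.2.** If $\kappa>1+\mu$, then whp every generation has a load of at least $|S_n|/m\gg d\ell^6$. Lemma B.4 with $J=1$ gives $\mathbb E\,E_n\ge\frac12-o(1)$.

If $\kappa<1+\mu$, the loads of generation 0 are whp $O(K/m+\ell)$, so that generation obeys the clean law. For $\log d\le n\le d$, apply Theorem 4.1(A) when $\kappa<1$, and Theorem 2.1(B) when $1<\kappa<1+\mu$. ∎
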